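# Markov Decision Processes with Dependent Time-varying Rates: For Generic Rewards, Low Frequencies Cost Nothing or Exponentially Little

Claude

*Autonomous unpublished manuscript*

## Abstract

When the uncertain transition rates of a Markov decision process share parameters, the worst case is usually computed as if the parameters were constant. We determine what is lost when they vary with time, independently of the state of the system. We treat finite continuous-time models with the average reward criterion, in which the allowed transitions have rates bounded away from zero and one state is reachable under every policy. Rewards consist of reward rates and of lump sums paid at transitions.

For a fixed stationary policy and almost every reward vector, there is a critical frequency below which variation of any amplitude leaves the range of the average reward unchanged. For max-min control over a polytope or an ellipsoid, we prove a dichotomy for all rewards outside an algebraic hypersurface. Either a finite-state controller loses nothing below a critical frequency, or the optimal loss at small bandwidth $\omega$ is $e^{-\Theta(1/\omega)}$. In both cases, variation of smoothness $\beta$ on the time scale $1/\varepsilon$ costs $O(\varepsilon^{2\beta})$. Examples show that this exponent is best possible and that an exceptional reward can lose at least a constant times $\omega$.

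**Keywords:** Markov decision processes; dependent transition rates; time-varying uncertainty; max-min control; finite-state controllers.

## 1 Introduction

To solve a continuous-time Markov decision process (MDP), one needs its transition rates. Often the decision-maker knows only a set that contains them. Kalyanasundaram, Chong, and Shroff [1] studied two problems in this situation: finding the range of the average reward of a given policy, and finding the policy with the best worst case. They separated *independent* rates from *dependent* ones. Call admission control has dependent rates, because one arrival rate governs transitions out of many states.

Arrival rates also change with time. It is suggested in [1, Sections 5.1 and 8], without proof, that the analysis for constant dependent rates remains appropriate if the change is slow. There are two obstacles. First, the distribution of the state lags behind the rates, and the lag can push the reward below all of its steady-state values. Second, a good policy must in general learn the rates, and changing rates can never be learned exactly. We ask how much of the guarantee for constant rates survives these two effects.

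For independent rates and discounted reward, constant and time-varying uncertainty give the same value [2, 3]. Dependent uncertainty is computationally hard even when it is constant [4]. With constant rates, an adaptive policy earns the optimal average reward of the true model [5]. Wang and Si [6] identify the resulting max-min value and construct a policy with a bounded transient value. For slowly varying chains without control, the lag has been expanded in powers of the speed [7, 8].

For controlled chains that drift at speed $\varepsilon$, the best published bounds we know come from nonstationary learning. In discrete time they give a loss of order $\varepsilon^{1/3}$ per step, up to logarithms [9]. These methods track the currently optimal policy, which is more than max-min control requires. Under drift of smoothness $\beta$, tracking can cost $\varepsilon^{\beta/(2\beta+1)}$ [10]. Nonstationary bandits with a fixed reward target are studied in [11], where the criterion is the accumulated shortfall from the target.

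Our contributions are the following. They concern rates that do not react to the state, under the positivity and reachability assumptions of Section 2. Genericity always refers to reward rates and lump sums together.

- For a fixed stationary policy and almost every reward, the suggestion of [1] is *exactly* right below a positive frequency (Theorem 1).
- For max-min control over a polytope or an ellipsoid, generic rewards are of two types (Theorem 2). For the first type, a finite-state controller is exactly optimal against all rates of small bandwidth. For the second, the loss is positive and exponentially small in the inverse bandwidth.
- For both types, drift of smoothness $\beta$ costs $O(\varepsilon^{2\beta})$. In particular, drift at speed $\varepsilon$ costs $O(\varepsilon^2)$. The lag alone can cost this much, so estimation adds nothing to the order of the bound.

Several ingredients come from elsewhere. Comparing oscillation with steady operation frequency by frequency is the idea of the $\pi$-test in periodic control [12]. The passage from a quadratic lower bound on a value function to an augmented Lagrangian follows Rockafellar [13]. Generic second-order conditions in semialgebraic optimization appear in [14]. Prescribing a probability as a function of unknown parameters, using only samples, is the idea of a Bernoulli factory [15]. A test that switches from a worst-case policy to a learning policy is used in [6].

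Section 2 formulates the problems, and Section 3 gives examples. Section 4 treats sensitivity analysis. Sections 5 and 6 treat max-min control with constant and time-varying rates, respectively. Section 7 shows that the results are sharp.

## 2 Overview and Problem Formulation

The system has a finite state space $S$ and a finite action set $K_i$ in each state $i$.

- A fixed list of triples $(i,u,j)$, with $u\in K_i$ and $j\ne i$, specifies the allowed transitions. A rate vector $\alpha$ gives each of them a strictly positive rate $\alpha^u_{ij}$. The uncertainty set $\Omega$ is a compact set of rate vectors.
- The initial state $0$ is reachable from every state under every pure stationary policy. Every state is reachable from $0$ under some policy.
- The reward vector $r$ consists of a reward rate $r_i^u$ for each pair $(i,u)$ and a lump sum $r^u_{ij}$ for each allowed transition. We write $r_i^u(\alpha)=r_i^u+\sum_j\alpha^u_{ij}r^u_{ij}$.

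These assumptions hold throughout. The call admission model of [1] satisfies them, with the empty link as state $0$. Its set $\Omega$ is a polytope when the arrival and departure rates lie in closed intervals of positive numbers.

A *path* is a measurable function $\alpha:\mathbb R\to\Omega$, fixed in advance and hidden from the decision-maker. A *policy* $f$ chooses a distribution $d_t$ on the actions of the current state $X(t)$. It may use the past transitions, private randomization, and a private Poisson clock of rate one. In state $i$, the transition $(i,u,j)$ occurs at rate $d_t^u\alpha^u_{ij}(t)$, and the triple is observed. Put
$$\varrho(t)=\sum_u d_t^u\,r^u_{X(t)}(\alpha(t)),\qquad R(f,\alpha)=\liminf_{T\to\infty}\frac1T\,E\int_0^T\varrho(t)\,dt .$$

We write $|\cdot|$ for the maximum norm. Positive constants $c$ and $C$ may change from line to line. They may depend on the model, on $r$, and on the exponent $\beta$. They do not depend on the path, the horizon, or the parameters $\omega,\varepsilon,W$ below.

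**Constant rates.** We recall some standard facts [16]. Let $\mathcal X(\alpha)$ be the set of probability vectors $x=(x_i^u)$ satisfying
$$\sum_{u,j}x_i^u\alpha^u_{ij}=\sum_{j,u}x_j^u\alpha^u_{ji}\quad\text{for } i\in S.$$
The average reward of $x$ is $z(x,\alpha)\cdot r$, where $z(x,\alpha)=(x_i^u,\ x_i^u\alpha^u_{ij})$. A stationary policy $g$ has frequencies $x(g,\alpha)\in\mathcal X(\alpha)$. They are smooth in $\alpha$, and their support does not depend on $\alpha$. The set $\mathcal X(\alpha)$ is the convex hull of the frequencies of the pure policies. The Poisson equation
$$\sum_u g_i^u\Big[r_i^u(\alpha)+\sum_j\alpha^u_{ij}(\nu_j-\nu_i)\Big]=R(g,\alpha),\qquad \nu_0=0,\tag{1}$$
has a unique solution $\nu$, which is smooth in $\alpha$. If $R^*(\alpha)$ is the optimal average reward, then some $\nu$ satisfies
$$r_i^u(\alpha)+\sum_j\alpha^u_{ij}(\nu_j-\nu_i)\le R^*(\alpha)\quad\text{for all }(i,u).\tag{2}$$

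The max-min value for constant rates is
$$V=V(r)=\min_{\alpha\in\Omega}R^*(\alpha)$$
(see [5, 6]). We need only that no policy guarantees more, which follows from Eq. (2).

**Time-varying rates.** We use two classes of paths, both of which contain the constant paths.

- $\mathcal B_\omega$ consists of the paths whose distributional Fourier transform is supported in $[-\omega,\omega]$. Such a path may sweep across all of $\Omega$.
- Write $\beta>0$ as $k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$. Then $\mathcal C^\beta_\varepsilon$ consists of the paths with $|\alpha^{(k)}(t)-\alpha^{(k)}(s)|\le\varepsilon^\beta|t-s|^\vartheta$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals one on $[-2,2]$, and let $\varphi_\omega(t)=\omega\varphi(\omega t)$. The *high-frequency power* of a path is
$$P_\omega(\alpha)=\limsup_{T\to\infty}\frac1T\int_0^T|\alpha-\varphi_\omega*\alpha|^2\,dt .$$
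Paths in $\mathcal B_\omega$ satisfy $\varphi_\omega*\alpha=\alpha$. We also have
$$|(\varphi_\omega*\alpha)'|\le C\omega\ \text{ for every path},\qquad |\alpha-\varphi_\omega*\alpha|\le C(\varepsilon/\omega)^\beta\ \text{ on }\mathcal C^\beta_\varepsilon.\tag{3}$$
The second bound follows from Taylor's formula, since $\varphi$ has integral one and its higher moments vanish.

**Sensitivity analysis problem:** Given a stationary policy and a class $\mathcal A$ of paths, find the range of the average reward over $\mathcal A$.

**Max-min problem:** Given a class $\mathcal A$ containing the constant paths, find the *loss*
$$L(\mathcal A)=V-\sup_f\inf_{\alpha\in\mathcal A}R(f,\alpha)\ \ge 0 .$$

For a set $J$ of state-action pairs, let $R_J(\alpha)$ be the largest reward of an $x\in\mathcal X(\alpha)$ supported in $J$, or $-\infty$ if there is none. Let $V_J=\min_\Omega R_J\le V$.

We call $r$ *regular* if it is the center of an open ball $U$ on which the following conditions hold:

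1. $V$ is twice continuously differentiable.
2. The set $J=\{(i,u):\partial V/\partial r_i^u\ne0\}$ is constant.
3. Either $V_J=V$ throughout $U$ (*type I*), or $V_J<V$ throughout $U$ (*type II*).

As we shall see, $J$ is the set of pairs used in the worst case. Type I means that these pairs suffice to earn $V$ in every other case too. Table 1 summarizes the results on the loss.

| Paths | Type I | Type II | An exceptional reward |
|---|---|---|---|
| $\mathcal B_\omega$ | $0$ | $e^{-\Theta(1/\omega)}$ | $\ge c\,\omega$ |
| $\mathcal C^\beta_\varepsilon$ | $O(\varepsilon^{2\beta})$ | $O(\varepsilon^{2\beta})$ | $\ge c\,\varepsilon^{2\beta/(2\beta+1)}$ |

Table 1: The loss for small $\omega$ and $\varepsilon$, when $\Omega$ is a polytope or an ellipsoid. The last column is Example C below.

## 3 Illustrative Example: A Five-state System

The states are $0,a_+,a_-,b_+,b_-$, and only state $0$ offers a choice. Under action $u\in\{1,2\}$, the system moves from $0$ to $a_\pm$ at rate $1\pm p_u$. It moves from $a_s$ to $b_{\pm s}$ at rate $1\pm\theta$, and from $b_\pm$ to $0$ at rate $2$. The reward rate is $\pm1$ in $b_\pm$, and all other rewards are zero. Every state has exit rate $2$, so with constant rates action $u$ earns $R_u=p_u\theta/3$.

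**Example A.** Let $|\theta|\le\frac14$, $p_1=\frac14-\frac\theta2$, and $p_2=-\frac14-\frac\theta2$. Then $3R^*=|\theta|/4-\theta^2/2$, so $V=0$. A stationary policy with weight $d$ on action 1 earns
$$\tfrac13\big[(2d-1)\theta/4-\theta^2/2\big].$$
Its worst case is at most $-1/96$. Thus the restriction to pure policies in [1, Section 7] can lose reward.

To earn $V$, however, the decision-maker does not have to learn $\theta$ accurately. It is enough that the *mean* of $2d-1$ be at least $2\theta$ for $\theta>0$ and at most $2\theta$ for $\theta<0$. Section 5 achieves this with a fixed number of observations.

For all nearby rewards, the minimum of $R^*$ stays at a crossing of an increasing $R_1$ and a decreasing $R_2$. Hence $J$ contains every pair, and the nearby regular rewards are of type I.

**Example B.** Let $0\le\theta\le\frac12$, $p_1=\frac14-\theta$, and $p_2=\frac12$. Give action 2 the reward rate $-\frac1{16}$ in state $0$. Then $3R_1=\theta(\frac14-\theta)$ and $3R_2=\frac\theta2-\frac1{16}$. The worst case is $\theta=0$, where $V=0$ and only action 1 is optimal. But $R_1<0$ at $\theta=\frac12$. The nearby regular rewards are therefore of type II.

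**Example C.** Let $(v_1,v_2)\in[0,\frac12]^2$, $\theta=v_1-v_2$, $p_1=v_2$, and $p_2=-v_1$. Again $V=0$. We show in Section 7 that this reward is exceptional.

## 4 Sensitivity Analysis with Time-varying Transition Rates

A *finite-state controller* has a finite memory that is updated, possibly at random, at transitions and at rings of the clock. Its action distribution is a function of $Y(t)=(X(t),\text{memory})$. Then $Y$ is a Markov chain. Its generator $Q(\alpha)$ and its vector $\mu(\alpha)$ of reward rates are affine in $\alpha$, and its transition graph does not depend on $\alpha$.

A nonempty set $J$ of pairs is *closed* if all transitions from its pairs end in $S_J$, the set of states occurring in $J$. In that case $0\in S_J$. We write $\alpha_J$ for the rates of the pairs in $J$. Once a reference point $\alpha^*$ is fixed, we put
$$w=\alpha_J-\alpha^*_J .$$

We first show that quadratic growth of the steady-state reward absorbs the whole effect of low frequencies.

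**Proposition 1** *Let $J$ be closed. Consider a finite-state controller on $S_J$ that uses only pairs in $J$, and whose chain $Y$ has a state reachable from all others. Let $F(\alpha)$ be its average reward for constant rates. Suppose that $\alpha^*\in\Omega$, $c_0>0$, and $\rho\in(0,\infty]$ satisfy*
$$F(\alpha)\ge F(\alpha^*)+c_0|w|^2\quad\text{for }\alpha\in\Omega,\ |w|\le\rho.\tag{4}$$
*Then the following holds for every sufficiently small $\omega_0>0$. For every path, every starting time $s$ and state $Y(s)$, and every bounded stopping time $\sigma\ge s$,*
$$E\int_s^\sigma\Big[\varrho(t)-F(\alpha^*)+C|(\alpha-\varphi_{\omega_0}*\alpha)(t)|^2+C\,1_{\{|w(t)|>\rho\}}\Big]dt\ \ge\ -C.\tag{5}$$

**Proof:** Let $p_t$ be the law of $Y(t)$, and let $\Pi(\alpha)$ be the stationary law for constant rates. The nonzero rates of $Y$ are bounded above and below. From any state, $Y$ is therefore in the common reachable state one time unit later with probability at least $c$. So any two initial laws merge exponentially fast, uniformly over paths.

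For fixed $t$, the vector $y_\tau=p_\tau-\Pi(\alpha(t))$ satisfies
$$y_\tau'=y_\tau Q(\alpha(\tau))+\Pi(\alpha(t))\big[Q(\alpha(\tau))-Q(\alpha(t))\big].$$
Both $y_s$ and the forcing term have coordinate sum zero. Hence
$$|p_t-\Pi(\alpha(t))|\le Ce^{-c(t-s)}+C\int_0^\infty e^{-c\tau}|w(t)-w(t-\tau)|\,d\tau.\tag{6}$$

Let $H$ solve the Poisson equation of $Y$ at $\alpha^*$. Then $\mu(\alpha)+Q(\alpha)H=F(\alpha^*)\mathbf 1+\ell(w)$, with $\ell$ linear. It follows that $\Pi(\alpha)\ell(w)=F(\alpha)-F(\alpha^*)$. It also follows that, on $I=[s,T]$,
$$\int_I\big[E\varrho(t)-F(\alpha^*)\big]dt=\int_Ip_t\,\ell(w(t))\,dt+(p_s-p_T)H.\tag{7}$$
Put $D(t)=\int_0^\infty e^{-c\tau}|w(t)-w(t-\tau)|^2d\tau$. By Eqs. (4) and (6) and the inequalities of Young and Cauchy–Schwarz,
$$p_t\,\ell(w(t))\ge\tfrac{c_0}2|w(t)|^2-CD(t)-C\,1_{\{|w(t)|>\rho\}}-Ce^{-c(t-s)}.\tag{8}$$

Let $\omega\le1$ and $\bar w=\varphi_\omega*w$. Split $w$ into $w-\bar w$ and $\bar w$, and use
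$$|\bar w(t)-\bar w(t-\tau)|^2\le\tau\int_{t-\tau}^t|\bar w'|^2 .$$
Shifting $I$ by $\tau$ changes the integral of a bounded function by at most $C|\tau|$. Therefore
$$\int_ID\le C\int_I|w-\bar w|^2+C\int_I|\bar w'|^2+C .$$
Since $\bar w'=\varphi_\omega'*w$ and $\|\varphi_\omega'\|_1=\omega\|\varphi'\|_1$,
$$\int_I|\bar w'|^2\le C\omega\int|\varphi'_\omega(\tau)|\Big(\int_I|w|^2+C|\tau|\Big)d\tau\le C\omega^2\int_I|w|^2+C.$$
For small $\omega=\omega_0$, the first term of Eq. (8) absorbs $C\omega^2\int_I|w|^2$. Also $|w-\bar w|\le|\alpha-\varphi_\omega*\alpha|$. With Eq. (7), this proves Eq. (5) for every deterministic $\sigma$.

Now let $\sigma\le T$ be a stopping time, and put $\bar\varrho(t)=E\varrho(t)$. The integral of $\varrho-\bar\varrho$ over $[s,T]$ has mean zero. By exponential merging, its integral over $[\sigma,T]$ has bounded conditional mean given the history up to $\sigma$. So replacing $\varrho$ by $\bar\varrho$ changes the left side of Eq. (5) by at most $C$. The deterministic bound then applies to each value of $\sigma$. □

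**Theorem 1** *Let $g$ be a stationary policy. For Lebesgue-almost every $r$, there are $\omega_0>0$ and $C$ such that, for every path, all limit points of $T^{-1}E\int_0^T\varrho\,dt$ lie between*
$$\min_{\alpha'\in\Omega}R(g,\alpha')-CP_{\omega_0}(\alpha)\quad\text{and}\quad\max_{\alpha'\in\Omega}R(g,\alpha')+CP_{\omega_0}(\alpha).$$
*In particular, the least and greatest average rewards over $\mathcal B_{\omega_0}$ are those for constant rates.*

**Proof:** Let $J$ be the support of $x(g,\alpha)$, and let $z(\alpha)=z(x(g,\alpha),\alpha)$. The function $v(r)=\min_\Omega z(\alpha)\cdot r$ is concave. By Alexandrov's theorem [17], it has a second-order expansion at almost every $r$. At such a point, $\nabla v=z(\alpha^*)$ for a minimizer $\alpha^*$. Thus, for all $\alpha\in\Omega$ and all small $y$,
$$z(\alpha)\cdot(r+y)\ge v(r+y)\ge v(r)+z(\alpha^*)\cdot y-C|y|^2 .$$
Take $y=-t(z(\alpha)-z(\alpha^*))$, with a small fixed $t>0$. This gives $R(g,\alpha)\ge v(r)+c|z(\alpha)-z(\alpha^*)|^2$.

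Each coordinate of $\alpha_J$ is a ratio of two coordinates of $z(\alpha)$, with denominator bounded below. So Eq. (4) holds with $\rho=\infty$, and Proposition 1 gives the lower bound. Replacing $r$ by $-r$ gives the upper bound. □

## 5 Max-min Control with Constant Transition Rates

In this section and the next, $\Omega$ is a polytope or an ellipsoid, of any dimension. Our aim here is a finite-state controller that satisfies Eq. (4) with $F(\alpha^*)=V$.

### 5.1 Structure of the Worst Case

**Proposition 2** *The rewards that are not regular lie in the zero set of a nonzero polynomial.*

**Proof:** We use three facts from [18]. A semialgebraic function is $C^2$ outside a closed semialgebraic set of lower dimension. The boundary of a semialgebraic set has lower dimension than the ambient space. A semialgebraic set of lower dimension lies in an algebraic hypersurface.

By the Tarski–Seidenberg theorem, $V$ is semialgebraic. So are the finitely many sets $\{\partial V/\partial r_i^u=0\}$ and $\{V_J=V\}$. Remove the exceptional set of $V$ and the boundaries of these sets. Every remaining reward is regular. □

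From now on $r$ is regular, $J$ is as in the definition, and $\alpha^*$ is a minimizer of $R^*$.

Let $\mathcal H_J$ be the set of pure policies on $S_J$ that use only pairs in $J$. A *cycle* starts in state $0$ and ends when the clock first rings while the system is in state $0$. The expected time spent in state $0$ during a cycle is one. By the renewal-reward theorem, a cycle of $h$ has expected length $\tau_h(\alpha)=1/\sum_u x_0^u(h,\alpha)$. Its expected reward in excess of $V$ is
$$G_h(\alpha)=\tau_h(\alpha)\,[R(h,\alpha)-V].$$
Part (a) below shows that $J$ is closed, so $G=(G_h)_{h\in\mathcal H_J}$ is a well-defined smooth function of $\alpha_J$.

**Proposition 3** *(a) The set $J$ is closed, and every minimizer of $R^*$ has $w=0$. In type I, every minimizer of $R_J$ also has $w=0$.*

*(b) We have $G(\alpha^*)=0$, and each pair in $J$ has positive frequency under some $h\in\mathcal H_J$.*

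*(c) There are a strictly positive probability vector $q^*$ on $\mathcal H_J$ and a number $\rho>0$ such that*
$$q^*\cdot G(\alpha)\ge c|w|^2-C|G(\alpha)|^2\quad\text{for }\alpha\in\Omega,\ |w|\le\rho.\tag{9}$$

**Proof:** (a) Let $\alpha$ minimize $R^*$. As a function of the reward, $R^*(\alpha)$ is convex, lies above $V$, and touches $V$ at $r$. Hence $z^*=\nabla V(r)$ is one of its subgradients. This means that $z^*=z(x^*,\alpha)$ for an optimal $x^*\in\mathcal X(\alpha)$.

The vector $z^*$ determines $x^*$. The support of $x^*$ is $J$, which is therefore closed. The vector $z^*$ also determines $\alpha_J$, by taking ratios. In type I we have $\nabla V_J=z^*$, and the same argument applies to $R_J$.

(b) The vector $x^*$ is positive on all of $J$. So it lies in the relative interior of the face of $\mathcal X(\alpha^*)$ supported in $J$, and
$$x^*=\sum_{h\in\mathcal H_J}\lambda_h\,x(h,\alpha^*)$$
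is a convex combination with every $\lambda_h>0$. Since $x^*$ is optimal, every $h\in\mathcal H_J$ is optimal at $\alpha^*$. Both claims follow. In particular, $|G(\alpha)|\le C|w|$.

(c) Let $q^*_h$ be proportional to $\lambda_h/\tau_h(\alpha^*)$. Let $g^*$ be the stationary policy on $S_J$ whose weights in state $i$ are proportional to $x_i^{*u}$. It is irreducible on $S_J$. With $\nu$ given by Eq. (1) for $(g^*,\alpha)$, define
$$A_i^u=r_i^u(\alpha)+\sum_j\alpha^u_{ij}(\nu_j-\nu_i)-R(g^*,\alpha)\quad\text{for }(i,u)\in J .$$
Then $\sum_ug_i^{*u}A_i^u=0$ for each $i$, so $x^*\cdot A=0$. By flow balance, every $x\in\mathcal X(\alpha)$ supported in $J$ satisfies
$$z(x,\alpha)\cdot r=R(g^*,\alpha)+x\cdot A.\tag{10}$$

Move the action distribution of $g^*$ in one state $i$ halfway toward an action $u$ with $(i,u)\in J$. By Eq. (10), the reward changes by $A_i^u/2$ times a stationary probability that is bounded below. The old and new rewards are both convex combinations of the $R(h,\alpha)$, $h\in\mathcal H_J$. Hence
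$$|A|\le C|G|\le C|w|.\tag{11}$$

We next prove that
$$R(g^*,\alpha)\ge V+c|w|^2-C|A|^2,\tag{12}$$
at first for $\alpha\in\Omega$ near $\alpha^*$. Obtain $\tilde r$ from $r$ by subtracting a small fixed $\eta>0$ from $r_i^u$ for every $(i,u)\notin J$. By regularity, for all small $y$,
$$V(\tilde r+y)=V(r+y)\ge V+z^*\cdot y-C|y|^2.\tag{13}$$
At $(\alpha^*,\tilde r)$, each pure policy whose frequencies are not supported in $J$ earns strictly less than $V$. So for $\alpha$ near $\alpha^*$ and small $y$, the optimum at $(\alpha,\tilde r+y)$ is attained by some $x$ supported in $J$.

For $0<t\le1$ and $(i,u)\in J$, choose
$$y^u_{ij}=-t\,w^u_{ij},\qquad y_i^u=-A_i^u+t\sum_j\alpha^u_{ij}w^u_{ij},$$
and set the other coordinates to zero. This changes $r_i^u(\alpha)$ by exactly $-A_i^u$. By Eq. (10), every $x$ supported in $J$ now earns $R(g^*,\alpha)$. Hence $R(g^*,\alpha)\ge V(\tilde r+y)$. On the other hand,
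$$z^*\cdot y=t\sum_{(i,u)\in J}x_i^{*u}\sum_j(w^u_{ij})^2\ge ct|w|^2,\qquad |y|^2\le C|A|^2+Ct^2|w|^2 .$$
Fixing a small $t$ in Eq. (13) gives Eq. (12).

Both sides of Eq. (12) depend only on $\alpha_J$. To extend it to all $\alpha\in\Omega$ with small $|w|>0$, we find a point of $\Omega$ near $\alpha^*$ with the same $\alpha_J$. Let $\Omega_J$ be the projection of $\Omega$.

- Suppose that $\Omega$ is a polytope, or that $\alpha^*_J$ is in the relative interior of $\Omega_J$. There is a fixed $\rho'>0$ with $\alpha_J^*+\rho'w/|w|\in\Omega_J$. Let $\alpha'\in\Omega$ project to this point. Then $\alpha^*+(|w|/\rho')(\alpha'-\alpha^*)$ is the required point.
- Otherwise $\Omega$ is an ellipsoid, and a supporting hyperplane of $\Omega_J$ shows that $\alpha^*$ is its only point with $w=0$. By compactness, $\alpha$ itself is near $\alpha^*$.

Finally, Eq. (10) gives
$$q^*\cdot G=\Big(\sum_hq_h^*\tau_h(\alpha)\Big)[R(g^*,\alpha)-V]+\Big(\sum_hq^*_h\tau_h(\alpha)\,x(h,\alpha)\Big)\cdot A .$$
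The vector in the second term is a multiple of $x^*$ plus $O(|w|)$. That term is therefore $O(|w||A|)$. Now Eq. (9) follows from Eqs. (11) and (12) and Young's inequality. □

The negative term in Eq. (9) can be recovered by favoring the better policies. For $\kappa>0$, put
$$q_h(\alpha)=\frac{q_h^*\,e^{\kappa G_h(\alpha)}}{\sum_{h'}q^*_{h'}\,e^{\kappa G_{h'}(\alpha)}} .$$

**Proposition 4** *There are $\kappa,\rho>0$ such that $q(\alpha)\cdot G(\alpha)\ge c|w|^2$ for $\alpha\in\Omega$ with $|w|\le\rho$. In type I we may take $\rho=\infty$.*

**Proof:** The derivative of $q\cdot G$ in $\kappa$ is the variance of $G$ under $q$. If $\kappa|G|\le\frac14$, then $q\ge q^*/2$, and this variance is at least half the variance under $q^*$. With $\bar G=q^*\cdot G$, we get
$$q\cdot G\ge\bar G\Big(1-\frac\kappa2\bar G\Big)+\frac\kappa2\sum_hq_h^*G_h^2 .$$
The factor multiplying $\bar G$ lies in $[\frac12,\frac32]$. Choose $\kappa$ large enough to cancel the negative term in Eq. (9). Then reduce $\rho$ so that $\kappa|G|\le\frac14$ for $|w|\le\rho$. This proves the first claim. By monotonicity, the same inequality holds on the same set for all larger $\kappa$.

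In type I, Proposition 3(a) and compactness give $\max_hG_h\ge c$ for $|w|\ge\rho$. Moreover,
$$q\cdot G\ge\kappa^{-1}\log\sum_hq_h^*e^{\kappa G_h}\ge\max_hG_h-C/\kappa .$$
Increasing $\kappa$ proves the second claim. □

### 5.2 A Finite-state Controller

The weights $q(\alpha)$ depend on the unknown rates. The expected reward of a cycle is linear in these weights, so we need to reproduce them only on average.

The *record* of a cycle is a vector $\xi$ of zeros and ones. For $(i,u)\in J$, the coordinate $\xi^u_{ij}$ is one if the cycle visits $i$, the policy plays $u$ there, and the first event there is a transition to $j$. The coordinate $\xi^u_{i\circ}$ is defined in the same way, with a ring of the clock as the first event. Suppose the policy of the cycle is drawn from $q^*$. Then $E_\alpha\xi^u_{i\circ}>0$ by Proposition 3(b), and
$$\alpha^u_{ij}=E_\alpha\xi^u_{ij}\,/\,E_\alpha\xi^u_{i\circ}.\tag{14}$$

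Choose an integer $n$ such that $\tilde q=((n+1)q-q^*)/n$ is strictly positive on $\Omega$. There is a smooth map $\Psi$ from the unit cube to the strictly positive probability vectors such that
$$\Psi(E_\alpha\xi)=\tilde q(\alpha)\quad\text{for }\alpha\in\Omega.$$
Indeed, Eq. (14) defines such a map near the compact set $\{E_\alpha\xi:\alpha\in\Omega\}$. A smooth cutoff joins it to the constant $q^*$.

**Algorithm:** Finite-state controller with sample size $m$.

1. Run $m$ cycles, with policies drawn independently from $q^*$. Let $\bar\xi$ be the average of their records.
2. Draw $h\in\mathcal H_J$ from the distribution $\Psi(\bar\xi)-e(\alpha^*)$, where
$$e(\alpha)=E_\alpha\Psi(\bar\xi)-\Psi(E_\alpha\xi).$$
3. Run $nm$ cycles of $h$, and return to Step 1.

The correction $e(\alpha^*)$ is a known vector. Its coordinates sum to zero, and it tends to zero as $m\to\infty$. So Step 2 is well defined for large $m$.

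**Proposition 5** *For a sufficiently large fixed $m$, this controller satisfies the hypotheses of Proposition 1, with $F(\alpha^*)=V$ and with $\rho$ as in Proposition 4.*

**Proof:** The memory is finite, only pairs in $J$ are used, and the start of Step 1 is reachable from every state.

Regard $e$ as a function of an arbitrary law on the finite set of records. Along the segment from a law $p$ to a law $p'$, its derivative is
$$\sum_\zeta\big(p'(\zeta)-p(\zeta)\big)\Big\{m\,E\big[\Psi(Z+\zeta/m)-\Psi(Z)\big]-\nabla\Psi(E\xi)\,\zeta\Big\}.$$
Here $Z$ is the sum of $m-1$ independent records divided by $m$, and expectations use the current law on the segment. Since $E|Z-E\xi|\le Cm^{-1/2}$, each expression in braces is $O(m^{-1/2})$. The law of a record is Lipschitz in $\alpha_J$. Therefore
$$|e(\alpha)-e(\alpha^*)|\le Cm^{-1/2}|w|,$$
with $C$ independent of $m$.

During one pass through Steps 1–3, the expected reward in excess of $V$ is
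$$m\,q^*\cdot G+nm\,[\tilde q+e(\alpha)-e(\alpha^*)]\cdot G=m(n+1)\,q\cdot G+nm\,[e(\alpha)-e(\alpha^*)]\cdot G .$$
It vanishes at $\alpha^*$. By Proposition 4 and $|G|\le C|w|$, it is at least $m(n+1)(c-Cm^{-1/2})|w|^2$ for $|w|\le\rho$. Fix a large $m$ and divide by the expected length of a pass, which is bounded on $\Omega$. This gives Eq. (4). □

## 6 Max-min Control with Time-varying Transition Rates

### 6.1 Upper Bound on the Loss

In type I, Propositions 1 and 5 already control every path. In type II, the controller is reliable only for $|w|\le\rho$, with $\rho$ finite, so we add a test.

The *exposure* of a pair $(i,u)$ over an interval is $\int1_{\{X(t)=i\}}d_t^u\,dt$. We estimate a rate by the number of its transitions divided by the exposure, using an arbitrary value if the exposure is zero. The constant $\delta>0$ below is fixed in the proof.

**Algorithm:** Policy $f_W$ with epochs $[kW,(k+1)W)$. The first epoch is nominal.

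1. In a *nominal* epoch, run the finite-state controller. Continue it if the previous epoch was nominal. Otherwise, use a fixed pure policy until state $0$ is reached, and restart it there.
2. In a *learning* epoch, use the uniform action distribution for time $\delta W$, and estimate all rates. For the rest of the epoch, use a pure policy that is optimal at a point of $\Omega$ nearest to the estimate.
3. At the end of each epoch, compute the estimate $\hat\alpha_J$ from that epoch. The next epoch is nominal if $|\hat\alpha_J-\alpha_J^*|\le\rho/2$, and is a learning epoch otherwise.

Let $D_W(\alpha)$ be the upper density of the integers $k\ge1$ for which the oscillation of $\alpha$ on $[(k-1)W,(k+1)W]$ exceeds $\delta$.

**Proposition 6** *In type II, there are $\delta,\omega_0,W_0>0$ such that, for all $W\ge W_0$ and every path,*
$$R(f_W,\alpha)\ge V-C\big[P_{\omega_0}(\alpha)+D_W(\alpha)+e^{-cW}\big].$$

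**Proof:** We first consider an epoch on whose closure the path oscillates by at most $\delta$. In each unit of time, the conditional expected exposure is at least $c$. This holds for every pair in $J$ during a nominal epoch, and for every pair during uniform play. The reason is that the pair is reachable from every state of the relevant finite chain, whose rates are bounded above and below.

By Azuma's inequality, each of these exposures is at least $cW$, except with probability $Ce^{-cW}$. Each compensated transition count is a martingale with unit jumps and predictable variation at most $CW$. By Bernstein's martingale inequality, it is at most $\delta cW$ in absolute value, with the same type of exception. Thus all estimates used in the epoch are within $2\delta$ of the rates at every time of the closed epoch, except with conditional probability $Ce^{-cW}$. These constants depend on $\delta$.

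Call epoch $k\ge1$ *bad* if $k$ is counted in $D_W$, or if the preceding estimate differs from $\alpha_J(kW)$ by more than $2\delta$. Call epoch $0$ bad too. Given the path, badness is determined at the start of the epoch. The expected upper density of bad epochs is at most $D_W(\alpha)+Ce^{-cW}$.

Take $\delta\le\rho/8$. A nominal epoch that is not bad then has $|w|\le\rho$ throughout. A learning epoch that is not bad has $|w(kW)|\ge\rho/4$.

By Proposition 3(a), there is a $\gamma>0$ such that $R^*\ge V+2\gamma$ whenever $|w|\ge\rho/4$. Consider a learning epoch that is not bad. Unless its estimate fails, the chosen policy is within $C\delta$ of optimal at $\alpha(kW)$. Apply Dynkin's formula to the solution of Eq. (1) for that policy and those rates. The conditional expected reward of the epoch in excess of $VW$ is at least
$$W(2\gamma-C'\delta-Ce^{-cW})-C,$$
where $C'$ does not depend on $\delta$. Choose $\delta$ small and then $W_0$ large, so that this is at least $\gamma W$. A bad learning epoch loses at most $CW$.

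Now fix a horizon that is a multiple of $W$. Each maximal run of nominal epochs ends at a stopping time, and its initial wait for state $0$ has bounded mean. Apply Proposition 1 conditionally from the end of the wait. The run loses at most a constant $C_1$, plus $C$ times the integral of $|\alpha-\varphi_{\omega_0}*\alpha|^2$, plus $CW$ for each bad epoch in it.

Every run except the first follows a learning epoch, and we charge $C_1$ to that epoch. If the epoch is not bad, its surplus $\gamma W$ pays the charge when $W_0$ is large. If it is bad, the charge is absorbed in $CW$. Summing and dividing by the horizon proves the claim. □

### 6.2 Lower Bound on the Loss

We build band-limited paths from random bits. Let $\psi$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$, and put $\psi_\omega(t)=\omega\psi(\omega t)$. Let $\chi_k$, $k\in\mathbb Z$, be independent bits with mean $p$. Put $\chi(t)=\chi_k$ on the block $I_k=[kB,(k+1)B)$, and let $\lambda=\psi_\omega*\chi$. Then $0\le\lambda\le1$, and $\lambda$ has bandwidth $\omega$. Since $E\int_{I_k}|\chi(t-\tau)-\chi(t)|\,dt\le2p|\tau|$,
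$$E\int_{I_k}|\lambda-\chi|\le Cp/\omega,\qquad E\int_{I_k}|\lambda'|\le Cp.\tag{15}$$
Changing one bit changes $\lambda$ by a function whose squared $L^2$ norm is at most $B$.

We also need a bound on likelihood ratios. Fix a policy, and let $\Lambda$ be the likelihood ratio of a finite history under a path $\alpha'$ relative to a path $\alpha$. Then
$$E_\alpha\Lambda^2\le\exp\Big(C\int|\alpha'-\alpha|^2dt\Big).\tag{16}$$
Indeed, let $a$ and $a'$ denote the intensities of a transition under the two paths. The process $\Lambda_t^2\exp(-\int_0^t\sum(a'-a)^2/a)$ is a nonnegative local martingale, where the sum is over transitions with $a>0$. The sum is at most $C|\alpha'-\alpha|^2$, because the rates are bounded below.

**Proposition 7** *In type II, $L(\mathcal B_\omega)\ge c\,e^{-C/\omega}$ for $0<\omega\le1$. Moreover, no finite-state controller earns at least $V$ on all constant paths.*

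**Proof:** Raise $r_i^u$ by a small $\eta>0$ for all $(i,u)\notin J$. This does not change $V$. Let $\alpha^0$ be a minimizer for the raised reward.

Next choose $\alpha^1\in\Omega$ with $R_J(\alpha^1)=V-\gamma<V$. If we lower $r_i^u$ by a large enough $M$ outside $J$, the optimal reward at $\alpha^1$ becomes $V-\gamma$. By Eq. (2), there are $\nu^0$ and $\nu^1$ such that, for all $(i,u)$,
$$\begin{aligned}r_i^u(\alpha^0)+\sum_j(\alpha^0)^u_{ij}(\nu^0_j-\nu^0_i)&\le V-\eta\,1_{\{(i,u)\notin J\}},\\ r_i^u(\alpha^1)+\sum_j(\alpha^1)^u_{ij}(\nu^1_j-\nu^1_i)&\le V-\gamma+M\,1_{\{(i,u)\notin J\}}.\end{aligned}\tag{17}$$

The transition graph of a finite-state controller does not depend on $\alpha$. So its expected long-run use of pairs outside $J$ is positive for all constant rates or for none. In the first case it earns less than $V$ at $\alpha^0$. In the second it earns less than $V$ at $\alpha^1$.

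Now fix any policy, and let $\alpha(t)=\alpha^0+\lambda(t)(\alpha^1-\alpha^0)$. This path is in $\mathcal B_\omega$, because $\Omega$ is convex. Let $N_k\le B$ be the total exposure outside $J$ during $I_k$. Write $E_0$ and $E_1$ for expectation given $\chi_k=0$ and $\chi_k=1$.

Apply Dynkin's formula on $I_k$ to $\nu^{\chi_k}$, and use Eqs. (15) and (17). Replacing $\nu^{\chi_k}$ by $\nu^0$ in the boundary terms costs at most $Cp$, and those terms then telescope. Apart from them, the expected excess reward of the block is at most
$$-(1-p)\,\eta\,E_0N_k+p\big(-\gamma B+M\,E_1N_k+C_2/\omega\big),\tag{18}$$
where $C_2$ does not depend on $B$ or $p$. By Eq. (16), applied conditionally on the other bits,
$$M\,E_1N_k\le M\big(e^{CB}B\,E_0N_k\big)^{1/2}\le\frac{\gamma B}4+\frac{M^2}\gamma e^{CB}E_0N_k .$$
Take $B=4C_2/(\gamma\omega)$ and $p=\min\{\frac12,\ \eta\gamma e^{-CB}/(2M^2)\}$. Then the expression in Eq. (18) is at most $-p\gamma B/2$. By Fatou's lemma, some realization of the bits has $R(f,\alpha)\le V-p\gamma/2$. □

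We can now state the main result.

**Theorem 2** *Let the assumptions of Section 2 hold, and let $\Omega$ be a polytope or an ellipsoid. Every reward vector outside the zero set of a nonzero polynomial is regular. For a regular reward, the following statements hold.*

*(a) In type I, there are a finite-state controller $f$ and a frequency $\omega_0>0$ such that $R(f,\alpha)\ge V-CP_{\omega_0}(\alpha)$ for every path. In particular, $f$ is max-min optimal over $\mathcal B_\omega$, and*
$$L(\mathcal B_\omega)=0,\quad\text{for all }\omega\le\omega_0 .$$

*(b) In type II, no finite-state controller guarantees $V$, even for constant rates. For all small $\omega>0$,*
$$e^{-C/\omega}\le L(\mathcal B_\omega)\le e^{-c/\omega}.$$

*(c) In both types, $L(\mathcal C_\varepsilon^\beta)\le C\varepsilon^{2\beta}$ for every $\beta>0$ and all small $\varepsilon$.*

**Proof:** The first assertion is Proposition 2. Part (a) follows from Propositions 1 and 5 with $\rho=\infty$.

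For (b), paths in $\mathcal B_\omega$ have speed at most $C\omega$, by Eq. (3). With $W=c/\omega$, they have $D_W=0$. They also have $P_{\omega_0}=0$ when $\omega\le\omega_0$. Now apply Propositions 6 and 7.

For (c), Eq. (3) gives $P_{\omega_0}\le C\varepsilon^{2\beta}$, which settles type I. For type II, use Eq. (3) with $\omega$ equal to a large fixed multiple of $\varepsilon$. The path is then within $\delta/4$ of a function of speed at most $C\varepsilon$. Hence $D_W=0$ for $W=c/\varepsilon$, and Proposition 6 completes the proof. □

## 7 Examples of Sharpness

We first show that the exponent $2\beta$ cannot be improved, even when there is nothing to decide.

**Proposition 8** *There is a system with seven states, one action per state, and a segment $\Omega$, with the following property. For a nonempty open set of rewards, $L(\mathcal C^\beta_\varepsilon)\ge c\,\varepsilon^{2\beta}$ for every $\beta>0$ and all small $\varepsilon$.*

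**Proof:** In Section 3, keep only action 1, with $p_1=\theta\in[-\frac12,\frac12]$. Insert relay states $\tilde a_\pm$. The system now moves from $a_s$ to $\tilde a_s$ at rate $2$, and from $\tilde a_s$ to $b_{\pm s}$ at rate $1\pm\theta$.

Let $a(t)$ be the probability of $a_+$ minus that of $a_-$, and define $\tilde a(t)$ and $b(t)$ likewise. The probability of state $0$ tends to $\frac14$. Up to an exponentially decaying term,
$$a'=-2a+\theta/2,\qquad \tilde a'=-2\tilde a+2a,\qquad b'=-2b+2\theta\tilde a .$$
For $\theta(t)=\theta_0+s\sin4t$, the average reward is therefore
$$\Phi(\theta_0,s)=\frac{\theta_0^2}4+\frac{s^2}8\operatorname{Re}\frac4{(2+4\mathrm i)^2}=\frac{\theta_0^2}4-\frac{3s^2}{200}.$$

For a general reward, $\Phi$ is smooth in $(\theta_0,s)$, even in $s$, and linear in $r$. For all nearby rewards, the minimizer of $\Phi(\cdot,0)$ is close to zero, and $\partial_s^2\Phi<0$ there. Oscillating about it loses at least $cs^2$. The path lies in $\mathcal C^\beta_\varepsilon$ when $s=c\,\varepsilon^\beta$. □

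These paths have bandwidth $4$, so the restriction to low frequencies in Theorems 1 and 2(a) is necessary. We next show that regularity cannot be dropped from Theorem 2.

**Proposition 9** *In Example C, $L(\mathcal B_\omega)\ge c\,\omega$ and $L(\mathcal C^\beta_\varepsilon)\ge c\,\varepsilon^{2\beta/(2\beta+1)}$ for all small $\omega$ and $\varepsilon$.*

**Proof:** Use $\lambda$ from Section 6.2 with $p=\frac12$. Let $v_1=s\lambda$ and $v_2=s(1-\lambda)$, where $0<s\le\frac12$. Let $d_t$ be the weight on action 1. Given the path, put
$$\phi(t)=E\big[1_{\{X(t)=0\}}\big(d_tv_2-(1-d_t)v_1\big)\big].$$
The signed probabilities satisfy $a'=-2a+2\phi$ and $b'=-2b+2\theta a$. In particular, $|a|\le s$. Integration by parts gives the expected total reward
$$\int_0^Tb=\int_0^T\theta\phi+\frac12\int_0^T\theta'a+O(1).$$
By Eq. (15), the second integral contributes at most $Cs^2$ per block on average. Replacing $\lambda$ by $\chi$ in the explicit factors $\theta,v_1,v_2$ of the first integral costs at most $Cs^2/\omega$ per block. After this replacement, its integrand on $I_k$ has mean
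$$-\frac{s^2}2\Big(E_1\big[1_{\{X(t)=0\}}(1-d_t)\big]+E_0\big[1_{\{X(t)=0\}}d_t\big]\Big).$$

Take $s^2=c/B$. By Eq. (16), the two laws of the history are within $\frac1{12}$ in total variation. The probability of state $0$ tends to $\frac13$, whatever the policy and the path. So the displayed mean is at most $-s^2/9$ for large $t$.

Let $B$ be a large constant divided by $\omega$. The average reward is then at most $-cs^2\le-c\,\omega$, and Fatou's lemma gives the first claim.

These paths have Hölder seminorm of order $\beta$ at most $Cs\,\omega^\beta\le C\omega^{\beta+1/2}$. Taking $\omega=c\,\varepsilon^{2\beta/(2\beta+1)}$ gives the second claim. □

## 8 Conclusions

We examined when dependent transition rates that vary with time may be treated as constants. Under our assumptions, and for almost every reward, this is exactly correct for sensitivity analysis below a critical frequency. For max-min control over a polytope or an ellipsoid with a regular reward, it is exactly correct at low frequencies when the actions used in the worst case suffice everywhere. Otherwise the error is positive and exponentially small. In both cases, smooth drift costs far less than tracking the optimal policy would suggest.

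The results concern paths that do not react to the state and rates that stay positive. A prescribed reward, such as throughput with no lump sums, need not be regular. We have not bounded the size of the controller or the work needed to compute it. Explicit bounds on the critical frequency for call admission models would be a useful next step.

## References

[1] S. Kalyanasundaram, E. K. P. Chong, and N. B. Shroff, "Markov decision processes with uncertain transition rates: Sensitivity and max–min control," *Asian Journal of Control*, vol. 6, 2004.

[2] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, 2005.

[3] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, 2005.

[4] W. Wiesemann, D. Kuhn, and B. Rustem, "Robust Markov decision processes," *Mathematics of Operations Research*, vol. 38, 2013.

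[5] P. Mandl, "Estimation and control in Markov chains," *Advances in Applied Probability*, vol. 6, 1974.

[6] S. Wang and N. Si, "Non-rectangular average-reward robust MDPs: Optimal policies and their transient values," arXiv:2603.00945, 2026.

[7] W. A. Massey and W. Whitt, "Uniform acceleration expansions for Markov chains with time-varying rates," *Annals of Applied Probability*, vol. 8, 1998.

[8] Z. Zheng, H. Honnappa, and P. W. Glynn, "Approximating performance measures for slowly changing non-stationary Markov chains," arXiv:1805.01662, 2018.

[9] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Conference on Learning Theory*, 2021. arXiv:2102.05406.

[10] S. Jia, Q. Xie, N. Kallus, and P. I. Frazier, "Smooth non-stationary bandits," in *International Conference on Machine Learning*, 2023.

[11] Y. Zhang, R. Zhu, and Q. Xie, "On the peril of (even a little) nonstationarity in satisficing regret minimization," arXiv:2603.18514, 2026.

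[12] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Transactions on Automatic Control*, vol. 18, 1973.

[13] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, 1974.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, 2016.

[15] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, 1994.

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
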